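# Towards a Short Proof for Sparse Filtering: Cosine Neighborhoods by Projection

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Zennaro and Chen (2018) says that sparse filtering sends samples at small cosine distance to representations at small Euclidean distance. It gives an explicit bound containing an unspecified collinearity constant $k$. We replace its multi-page proof with one projection and one application of the Cauchy–Schwarz inequality. The argument covers all data and weights for which the algorithm is defined, and it yields the published formula with an explicit $k$. Specifying $k$ is necessary: if $k$ is read as in the original proof, the formula is false, and we give counterexamples. For whitened data and at least two learned features, our $k$ is the ratio of the two norms that already appear in the formula.

## 1. Introduction

An unsupervised learning algorithm replaces each sample by a new representation without consulting labels. Such a representation can serve a later supervised task only if some of the geometry of the data survives. It is therefore useful to know which pairs of samples a given algorithm keeps close together.

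### 1.1 Sparse Filtering and Related Work

Ngiam et al. (2011) introduced *sparse filtering*, which composes a linear map, an absolute value and two normalizations, and trains the linear map to make the output sparse. Lederer and Guadarrama (2014) examined the normalizations.

Zennaro and Chen (2018, Theorem 4) identified *cosine neighborhoodness* as the structure that the algorithm preserves. They split one sample into a multiple of the other plus a remainder, and then follow a displacement vector, coordinate by coordinate, through every step. The same proof is reproduced in Zennaro and Chen (2016), and we know of no other. We keep their splitting, as well as their view of the feature normalization as a rescaling of the axes.

The related geometry is classical. Dunkl and Williams (1964) bounded the distance between normalized vectors. The generalized Wielandt inequality bounds the distortion of angles under an invertible matrix in terms of its condition number (Bauer and Householder, 1960; Lin and Sinnamon, 2012). Our first step, which bounds a chord by $\sqrt2$ times a sine, is a standard device in eigenvector perturbation (see, for instance, Yu et al., 2015). We assume none of these results, and our weight matrix need not be invertible.

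### 1.2 Problem Statement

The original proof treats each stage of the algorithm separately, although the stages collapse into a single formula. This suggests a first question: *can the theorem be read directly from that formula?*

The original statement describes $k$ only as a constant that accounts for partial collinearity. A complete proof must therefore answer a second question: *for which $k$ is the bound both true and small?*

### 1.3 Contributions

- We prove the preservation of cosine neighborhoodness in a few lines, including the published formula with an explicit $k$.
- We show that the formula fails for the $k$ of the original proof. Our theorem corrects the choice of $k$ and adds no hypothesis on the data or the weights.
- We show that the numerical constant in our underlying estimate is optimal.

### 1.4 Organization

Section 2 fixes the setting, and Section 3 contains the theorem and its complete proof. Section 4 tests the bound on two exactly solvable data sets. Section 5 compares the two proofs, and Section 6 concludes. Table 1 lists the symbols.

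| Symbol | Meaning |
|---|---|
| $N,\ O,\ L$ | Numbers of samples, original features and learned features |
| $X\in\mathbb R^{O\times N}$ | Data matrix, with columns $x_i$ |
| $\sigma$ | Smallest non-zero singular value of $X$ |
| $W,\ A\in\mathbb R^{L\times O}$ | Weights, before and after rescaling |
| $r_i$ | Norm of sample $i$ after step A3, written $\ell_2(\tilde{\mathbf F}^{(i)})$ by Zennaro and Chen |
| $z_i$ | Learned representation of $x_i$ |
| $\lVert\cdot\rVert$ | Euclidean norm of a vector, operator norm of a matrix |

*Table 1: Notation.*

## 2. Foundations

### 2.1 Sparse Filtering

The representations are computed in four steps.

- **A1.** Form $WX$.
- **A2.** Take the absolute value of every entry.
- **A3.** Divide each row $l$ by its norm $c_l$.
- **A4.** Divide each column $i$ by its norm $r_i$, obtaining $z_i$.

Training minimizes $\sum_i\|z_i\|_1$ over $W$. As in the original proof, A2 is the exact absolute value rather than its numerical smoothing. The divisors $c_l$ and $r_i$ are taken to be non-zero, since otherwise the output is undefined.

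Put $A=\operatorname{diag}(1/c_1,\dots,1/c_L)\,W$. Positive factors commute with the absolute value, so

$$
z_i=\frac{|Ax_i|}{r_i},\qquad r_i=\|Ax_i\|,\qquad\text{and every row of }AX\text{ has norm }1. \tag{1}
$$

### 2.2 Cosine Neighborhoodness

Let $\theta\in[0,\pi/2]$ be the angle between the lines spanned by $x_1$ and $x_2$, and let $D_C[x_1,x_2]=1-\cos\theta$. Using the angle between the vectors themselves can only increase $D_C$, so our theorem covers that convention too. The two conventions agree in all our examples.

Write $s=\sqrt{2\delta-\delta^2}$. For $0<\delta\le1$, the condition $D_C[x_1,x_2]<\delta$ is equivalent to $\sin\theta<s$. Orthogonal projection gives

$$
x_2=\lambda x_1+b,\qquad b\perp x_1,\qquad \|b\|=\|x_2\|\sin\theta. \tag{2}
$$

In this notation, the theorem of Zennaro and Chen asserts that, for small $\delta$, the condition $D_C[x_1,x_2]<\delta$ implies $\|z_1-z_2\|<\epsilon(k)$, where

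$$
\epsilon(k)=L\left(\frac{k+s}{r_2}-\frac1{r_1}\right)=\frac{L}{r_2}\left(s+k-\frac{r_2}{r_1}\right), \tag{3}
$$

and that this bound becomes small with $\delta$. Both parts matter, because the inequality alone holds for any sufficiently large $k$.

## 3. Theoretical Analysis of Sparse Filtering

Section 3.1 rules out the reading of $k$ found in the original proof. Section 3.2 proves the theorem with an explicit $k$. Section 3.3 checks that this $k$ measures collinearity and that the bound tends to zero.

### 3.1 Failure of the Original Collinearity Constant

The original proof takes $k$ from a splitting $x_2=kx_1+B$ and relies on the entrywise estimate $|WB|\le s|Wx_1|$. The resulting bound can fail even when this estimate holds.

**Proposition 1.** *For every $0<\delta\le1$ there is a data set, with $O=L=2$, $W=I$ and $(c_1,c_2)=(4,80)$, such that*

$$
D_C[x_1,x_2]<\delta,\qquad x_2=2x_1+b,\qquad b\perp x_1,\qquad |Wb|=s|Wx_1|,
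$$

*and yet $\|z_1-z_2\|>\epsilon(k)$ for every $k\le 2+s/200$.*

**Proof Sketch.** Take $x_1=(1,1)$ and $x_2=(2+s,2-s)$, and use a third sample to set the row norms. Appendix A gives the full computation. ∎

The excluded values include the projection coefficient $\lambda=2$. For $s\le1/50$ they also include the ratio of lengths $\|x_2\|/\|x_1\|=\sqrt{4+s^2}\le2+s^2/4$.

### 3.2 Preservation of Cosine Neighborhoodness

Equation (3) suggests measuring the ratio of lengths after step A3 instead.

**Theorem 1.** *Let $x_1,x_2$ be samples with $D_C[x_1,x_2]<\delta\le1$, and let $z_1,z_2$ be their representations under any weight matrix. Put*

$$
\gamma=\sqrt{\frac2L}\,\frac{\|x_2\|}{\sigma},\qquad k=\frac{r_2}{r_1}+\max(\gamma-1,0)\,\sin\theta .
$$

*Then*

$$
\|z_1-z_2\|\ \le\ \gamma\,\frac{L\sin\theta}{r_2}\ <\ \epsilon(k)\ \le\ \max(\gamma,1)\,\frac{L\sqrt{2\delta-\delta^2}}{r_2}.
$$

**Proof.** Consider the unit vectors $u_i=Ax_i/r_i$ and let $p=\langle u_1,u_2\rangle$. Since $z_i=|u_i|$, we have $\langle z_1,z_2\rangle\ge|p|\ge p^2$. The squared distance from $u_2$ to the line $\mathbb Ru_1$ is $1-p^2$, and by (2) this line contains the point $u_2-Ab/r_2$. Hence

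$$
\|z_1-z_2\|^2=2-2\langle z_1,z_2\rangle\le2(1-p^2)\le\frac{2\|Ab\|^2}{r_2^2}. \tag{4}
$$

The vector $b$ lies in the column space of $X$, so $b=X\alpha$ with $\|\alpha\|\le\|b\|/\sigma$ (apply the pseudoinverse of $X$ to $b$). The $L$ rows of $AX$ are unit vectors, so the Cauchy–Schwarz inequality gives

$$
\|Ab\|=\|AX\alpha\|\le\sqrt L\,\|\alpha\|\le\frac{\sqrt L\,\|x_2\|\sin\theta}{\sigma}. \tag{5}
$$

Together, (4) and (5) give the first inequality. The other two follow from $\sin\theta<s$, because (3) reads

$$
\epsilon(k)=\frac L{r_2}\bigl(s+\max(\gamma-1,0)\sin\theta\bigr).\qquad∎
$$

The condition $\delta\le1$ was used only to obtain $\sin\theta<s$. For $1<\delta<2$, where smallness is not at issue, (3) and the first inequality still give $\|z_1-z_2\|<\epsilon(k)$ with $k=r_2/r_1+\gamma\sin\theta$.

### 3.3 Partial Collinearity and Smallness of the Bound

**The constant $k$.** If $x_2=\lambda x_1$, then $k=|\lambda|$ and $z_1=z_2$. In general, (2) gives $\bigl|r_2-|\lambda|r_1\bigr|\le\|Ab\|$, so by (5),

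$$
\bigl|k-|\lambda|\bigr|\le\gamma\left(1+\frac L{r_1}\right)\sin\theta .
$$

Thus $k$ is the geometric collinearity coefficient, up to a correction controlled by the angle.

**Well-spread data.** If $\gamma\le1$, then $k=r_2/r_1$ and the theorem gives

$$
\|z_1-z_2\|<\epsilon(k)=\frac{L\sqrt{2\delta-\delta^2}}{r_2}.
$$

This applies to whitened data with $L\ge2$: all non-zero singular values are then equal, so $\|x_2\|\le\|X\|=\sigma$. It also applies when $\frac1NXX^{\top}\succeq vI$ for some $v>0$ and $N\ge2\|x_2\|^2/(vL)$.

**The limit $\delta\to0$.** Suppose first that the divisors $c_l$ are held constant, as in the original proof. Our argument needs only that $x_1$ and $x_2$ lie in the column space of $X$. For fixed $X$, $W$ and $x_2$, the numbers $\gamma$ and $r_2$ do not depend on $x_1$. Hence $\epsilon(k)$ is at most a constant times $\sqrt\delta$, uniformly over the neighbors $x_1$ in that space. For arbitrary points of $\mathbb R^O$ with $Ax_i\ne0$, replace (5) by $\|Ab\|\le\|A\|\|b\|$. The theorem then holds with $\gamma=\sqrt2\,\|A\|\|x_2\|/L$.

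Suppose next that $W$ and $x_2$ are fixed, but the $c_l$ are recomputed as the sample $x_1$ moves. Let $\hat W$ be $W$ with its rows $W_l$ scaled to unit length. From $c_l\le\|W_l\|\|X\|$ we get $r_2\ge\|\hat Wx_2\|/\|X\|$. The same rate therefore holds as long as $\|X\|$ and $1/\sigma$ stay bounded.

## 4. Validation on Toy Data Sets

The following two examples are computed exactly. In both, $x_1=(1,0)$ and $x_2=(\cos\theta,\sin\theta)$, with $0<\theta<\pi/2$.

### 4.1 Dependence on the Data Matrix

Let $N=L=2$ and $W=X^{-1}$. Then $WX=I$, so $r_1=r_2=1$ and $z_1,z_2$ are the two coordinate vectors. This $W$ is a global minimizer of the training objective, since a unit vector has $\ell_1$-norm at least one.

Here $\|z_1-z_2\|=\sqrt2$, however small $\theta$ is, while $\epsilon(k)=2(k+s-1)$. The published inequality thus forces $k>1+1/\sqrt2-s$, although $x_2\to x_1$ as $\theta\to0$. Preservation of neighborhoods is therefore not uniform over all data sets, even after optimal training.

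Theorem 1 detects this through $\sigma^2=1-\cos\theta$. Its first bound equals $2\sqrt{1+\cos\theta}$, which is within a factor of two of the true distance.

### 4.2 Sharpness of the Bound

Add the samples $x_3=(0,1)$ and $x_4=(-\sin\theta,\cos\theta)$, so that $XX^\top=2I$. For $L\ge2$, let $W$ have $L-1$ rows equal to $x_3^\top$ and a last row equal to $x_4^\top$. Then $\sigma=c_l=\sqrt2$, and

$$
|Ax_1|=\frac{\sin\theta}{\sqrt2}(0,\dots,0,1),\qquad |Ax_2|=\frac{\sin\theta}{\sqrt2}(1,\dots,1,0).
$$

The true distance is $\sqrt2$, and the first bound of Theorem 1 is $\sqrt{2L/(L-1)}$. Their ratio tends to one as $L$ grows. So, at each angle, the factor $\sqrt2$ in $\gamma$ cannot be replaced in that bound by a smaller absolute constant.

## 5. Discussion

The original proof computes and bounds a displacement at four stages. Ours needs no such bookkeeping, because by (1) sparse filtering is a single linear map followed by a normalization and an absolute value. The absolute value can only increase an inner product, and the normalization removes the collinear part of (2). What remains is the length of $Ab$, which step A3 controls for every $W$.

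Working with lengths also avoids two invalid steps in the original argument.

First, that argument infers $|WB|\le s|Wx_1|$ entry by entry from a small angle. In Section 4.1 this fails for every $k$, since $W(x_2-kx_1)=(-k,1)$ while $Wx_1=(1,0)$.

Second, it bounds the coordinates of $z_2-z_1$ from above and then squares them, although they may be negative. Proposition 1 isolates this second step, because the entrywise estimate holds there.

When the entrywise estimate does hold, our proof needs no reference to $\sigma$. Inequality (4) is valid for any splitting of $x_2$ along $x_1$, and the estimate gives $\|AB\|\le sr_1\le s\sqrt L$. For $L\ge2$ it follows that $\|z_1-z_2\|\le Ls/r_2=\epsilon(r_2/r_1)$.

## 6. Concluding Remarks

Sparse filtering preserves cosine neighborhoods, as Zennaro and Chen proposed, and inequalities (4) and (5) suffice to prove it. Their explicit formula is false for the collinearity coefficient used in their proof, and it holds in full generality for the constant of Theorem 1. The first bound of that theorem depends on the weights only through $r_2$. A lower bound on this quantity for trained weights would give a guarantee in terms of the data alone.

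## Appendix A. Proofs

### A.1 Proposition 1

**Proof.** We have $0<s\le1$. Take $W=I$ and

$$
x_1=(1,1),\qquad x_2=(2+s,\ 2-s),\qquad x_3=\Bigl(\sqrt{15-(2+s)^2},\ \sqrt{6399-(2-s)^2}\Bigr).
$$

The row norms are $c_1=4$ and $c_2=80$. The remainder $b=x_2-2x_1=(s,-s)$ is orthogonal to $x_1$ and satisfies $|Wb|=s|Wx_1|$. Moreover, $\sin\theta=s/\sqrt{4+s^2}<s$, so $D_C[x_1,x_2]<\delta$.

After rescaling,

$$
Ax_1=\tfrac1{80}(20,\ 1),\qquad Ax_2=\tfrac1{80}(40+20s,\ 2-s).
$$

By the Cauchy–Schwarz inequality,

$$
\frac{r_2}{r_1}\ge\frac{\langle Ax_1,Ax_2\rangle}{r_1^2}=2+\frac{399}{401}\,s .
$$

For $k\le2+s/200$, equation (3) then gives

$$
r_2\,\epsilon(k)\le2\left(\frac s{200}+\frac{2s}{401}\right)<\frac s{50}.
$$

On the other hand, the unit vector $n=(1,-20)/\sqrt{401}$ is orthogonal to $z_1$, and $r_2z_2=Ax_2$. Therefore

$$
r_2\|z_1-z_2\|\ge\langle Ax_2,n\rangle=\frac{s}{2\sqrt{401}}>\frac s{50}.
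$$

Hence $\|z_1-z_2\|>\epsilon(k)$. ∎
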